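# Rate-Optimal Omnibus Tests of Normality against Gaussian Convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of testing normality without knowing the alternative. The alternatives are convolutions of an unknown nonsingular normal law on $\mathbb R^d$ with an arbitrary mixing law, half of whose mass lies within $r$ noise standard deviations of some point. No moment or tail condition is imposed; $d$ and $r$ are fixed. I show that the minimax separation from the family of all normal laws, in squared Hellinger distance, has exact order $(\log n)^{d/2}/n$. If the best test designed for a given alternative needs $n^*$ observations, then one Pearson-type test needs $O(n^*(\log n^*)^{d/2})$, simultaneously over the class, and no test improves this order uniformly. The proof rests on a reverse data-processing inequality for Gaussian convolutions. For $d=1$, the Shapiro–Wilk test has separation rate $(\log n)^{1+o(1)}/n$, while the Anderson–Darling and Jarque–Bera tests can miss alternatives at squared distance $n^{-1/2}(\log n)^{-3}$. In the hypergeometric family of Lawford (2026), the new test detects departures of order $(\log n)^{3/2}/n$ from the Gaussian boundary, compared with $n^{-1/2}$ for the directed test proposed there.

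## 1 Introduction

A test of normality can be aimed at a particular alternative or designed to cover many. The usual argument for a directed test is that it concentrates power where the departure is expected. The usual argument for an omnibus test is that the expectation may be wrong. Choosing between them requires knowing how many observations are saved by knowing the alternative.

The hypergeometric family of Lawford (2026) raises this question sharply. Its member $G_c$ is the law of
$$
\varepsilon/\sqrt\Lambda,\qquad \varepsilon\sim \mathrm N(0,1),\quad \Lambda\sim\mathrm{Beta}(1,c-3/2),
$$
with $\varepsilon$ and $\Lambda$ independent, and the normal law sits at the boundary $c=3/2$. Lawford constructs a minimum-distance test directed at this family. Yet in his simulations at $c=1.55$ and $n=800$, it has power $0.413$ with known location and scale and $0.099$ with robust standardisation. The omnibus test of Shapiro and Wilk (1965) has power $0.899$. He also observes that the family is not differentiable in quadratic mean at the boundary, so conventional local power comparisons do not identify what is attainable.

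The relevant feature of $G_c$ turns out to be that $\Lambda\le1$, so that $G_c$ has a normal convolution factor. This paper treats all laws with that feature, in any fixed dimension $d$. Let $\mathcal M(r)$ be the class of laws of
$$
b+A(Y+\varepsilon),\qquad \varepsilon\sim\mathrm N(0,I_d),\qquad \Pr(|Y|\le r)\ge\tfrac12, \tag{1}
$$
where $b\in\mathbb R^d$, $A$ is nonsingular, and $Y$ is independent of $\varepsilon$ and otherwise arbitrary. Every mixture of normal laws whose covariances are bounded below by a positive definite matrix belongs to some $\mathcal M(r)$. The null hypothesis is the family $\mathcal N$ of all nonsingular normal laws.

The best test designed for a completely specified alternative $P$ needs $n^*(P)\asymp H^{-2}(P,\mathcal N)$ observations, where $H$ is the Hellinger distance. The main result is that a single test needs at most a constant multiple of
$$
n^*(P)\,\{\log e n^*(P)\}^{d/2}
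$$
observations for every non-normal $P\in\mathcal M(r)$, and that this factor cannot be reduced uniformly over the class. The constant depends on $d$, $r$ and the error probabilities. The test does not depend on $r$.

The same analysis ranks the benchmark tests in Lawford's study. Define the separation rate of a test as the smallest squared distance $H^2(P,\mathcal N)$ beyond which it has a prescribed power throughout $\mathcal M(r)$. For $d=1$ the rates are as follows.

| Test | Separation rate |
|---|---|
| Best test given the alternative | $1/n$ |
| Best omnibus test (Section 3) | $(\log n)^{1/2}/n$ |
| Shapiro–Wilk | $(\log n)^{1+o(1)}/n$ |
| Anderson–Darling, Jarque–Bera | at least of order $n^{-1/2}(\log n)^{-3}$ |

The main tool is a reverse data-processing inequality. Perturbing the data can only decrease a Hellinger distance. For $P\in\mathcal M(r)$, I show that perturbing each coordinate separately by at most $h$ decreases the squared distance to the standard normal by at most a constant factor, up to an error exponentially small in $h^{-2}$. A histogram with cells of width proportional to $(\log n)^{-1/2}$ therefore retains a fixed share of the evidence against normality, whether that evidence lies in the centre or in the tails.

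The paper draws on four literatures. The first concerns sparse mixtures, where detection boundaries are known when the null equals the noise law (Ingster, 1997; Donoho and Jin, 2004; Cai and Wu, 2014; Arias-Castro and Huang, 2018). Battey, McCullagh and Xiang (2024) study the likelihood ratio against a specified heavy-tailed contaminant. Here the nearest normal law may be wider than the noise. The density of the alternative can then oscillate about the null density, and these oscillations determine the rate.

The second is minimax testing of smooth and analytic functions in $L^2$ (Ingster and Suslina, 2003; Butucea, Matias and Pouet, 2009), where rates that are parametric up to logarithms are familiar. An $L^2$ guarantee does not compare a test with the best directed test. With $\theta=c-3/2$, the squared $L^2$ distance from $G_c$ to normality is $O(\theta^2)$, whereas the squared Hellinger distance has order $\theta/\log(1/\theta)$.

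The third is testing of discrete distributions. The device of estimating the null and then applying a centred chi-squared statistic is due to Acharya, Daskalakis and Kamath (2015). Its Hellinger version is due to Daskalakis, Kamath and Wright (2018). Pensia, Jog and Loh (2024) prove reverse data-processing inequalities for quantisers tailored to a known pair of laws. The quantiser needed here must be chosen without knowing the alternative.

The fourth concerns inequalities for normal mixtures. The closest antecedent of Lemma 2.2 is the derivative bound of Jiang and Zhang (2009), which applies to arbitrary pairs of mixtures and loses a cubed logarithm. Chen and Wu (2026) sharpen that bound under tail conditions on the mixing laws. Jia, Polyanskiy and Wu (2023) and Jung and Gao (2026) compare divergences for compactly supported mixing laws. The exact testing rate requires a single logarithm with no tail condition, which I obtain when one of the two laws is normal.

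Section 2 develops the properties of Gaussian convolutions. Section 3 constructs the test and proves its optimality. Section 4 treats the classical tests and the hypergeometric family, and Section 5 concludes. Proofs are in Appendix A, and Appendix B records their logical dependencies.

## 2 Gaussian convolutions

Throughout, observations are i.i.d., $d\ge1$ and $r>0$ are fixed, and $\alpha,\beta>0$ satisfy $\alpha+\beta<1$. A level-$\alpha$ test rejects with probability at most $\alpha$ under every law in $\mathcal N$. Write $\gamma$ for the standard normal law, and $\phi,\Phi$ for its univariate density and distribution function. For finite measures,
$$
H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2,
$$
and the distance to a class is the infimum over that class. Both $\mathcal N$ and $\mathcal M(r)$ are invariant under nonsingular affine maps.

### 2.1 The directed benchmark

Let $n^*(P)$ be the smallest sample size at which some level-$\alpha$ test, chosen with knowledge of $P$, has power at least $1-\beta$ against $P$. The following is a version of the classical results of Le Cam (1973) and Birgé (1983).

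**Proposition 2.1 (Directed sample size).** *For every law $P$ on $\mathbb R^d$ with $H(P,\mathcal N)>0$,*
$$
n^*(P)\asymp H^{-2}(P,\mathcal N),
$$
*with constants depending only on $d,\alpha,\beta$.*

The directed test in the proof averages a bounded score of the form $(p-q)/(p+q)$. The next lemma shows that, for a Gaussian convolution, this score cannot oscillate quickly on average.

### 2.2 Reverse data processing

Write $\phi_\tau(x)=\tau^{-1}\phi(x/\tau)$. The mixing measure below need not have mass one, which permits the later passage to higher dimensions.

**Lemma 2.2 (Bernstein inequality for the bounded score).** *Let $0<\tau\le1$, and let $Q$ be a positive measure on $\mathbb R$ of mass at most $4$. Put*
$$
p=Q*\phi_\tau,\qquad s=p+\phi,\qquad \psi=(p-\phi)/s .
$$
*There is a constant $C$, depending only on $\tau$, such that for every $R\ge1$,*
$$
\int_{-R}^R(\psi')^2s\,dx\le CR^2\left\{\int_{\mathbb R}\psi^2s\,dx+e^{-R^2/2}\right\}.
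$$

Call a Markov kernel $K$ on $\mathbb R^d$ an *$h$-perturbation* if it is a product of $d$ kernels on $\mathbb R$, each of which moves its argument by at most $h$. Rounding to a cubic grid is one example. Adding bounded independent noise to each coordinate is another. Write $PK$ for the law of the perturbed observation.

**Theorem 2.3 (Reverse data-processing inequality).** *There are $C,\kappa,h_0>0$, depending only on $d$ and $r$, such that*
$$
H^2(P,\gamma)\le C\left\{H^2(PK,\gamma K)+e^{-\kappa/h^2}\right\}
$$
*for every $P\in\mathcal M(r)$, every $h\le h_0$, and every $h$-perturbation $K$.*

Applying the theorem to smooth noise bounds the Hellinger distance by a transport cost. This reverses the direction of inequalities such as that of Talagrand (1996).

**Corollary 2.4 (Reverse transport inequality).** *Let $X\sim P\in\mathcal M(r)$ and $Z\sim\gamma$ be coupled in any way, and let $D=\mathrm E\min\{|X-Z|^2,1\}$. Then*
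$$
H^2(P,\gamma)\le CD\log(e/D),
$$
*where $C$ depends only on $d$ and $r$.*

The logarithm cannot be removed. It is attained by the contaminated normal laws in the proof of Theorem 4.1(ii).

## 3 Optimal omnibus inference

### 3.1 Test statistic

Let $n\ge2d+2$, $m=\lfloor n/2\rfloor$ and $L=\lceil\log n\rceil$. Compute the sample mean $\widehat\mu$ and covariance $\widehat\Sigma$ from the first $n-m$ observations, and reject if $\widehat\Sigma$ is singular. Otherwise let $\widehat\Gamma$ be its lower-triangular Cholesky factor. Apply the map $x\mapsto\widehat\Gamma^{-1}(x-\widehat\mu)$ to the remaining observations to obtain $U_1,\ldots,U_m$.

For $j=1,\ldots,L$, divide $[-2\sqrt L,2\sqrt L)^d$ into cubes of side $h_j=1/(j\sqrt L)$, and treat its complement $B_0$ as one further cell. This gives a partition $\mathcal B_j$ with $k_j=(4jL)^d+1$ cells. For $B\in\mathcal B_j$, let $N_B$ count the $U_i$ in $B$, and put
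$$
\pi_B=\gamma(B),\qquad w_B=\pi_B+\frac1{m\sqrt{k_j}} .
$$
Define
$$
T_{n,j}=\frac1{\sqrt{k_j}}\sum_{B\in\mathcal B_j}
\frac{(N_B-m\pi_B)^2-N_B(1-2\pi_B)-m\pi_B^2}{m\,w_B},
\qquad
T_n=\max_{1\le j\le L}\frac{T_{n,j}}{j}.
$$

By equivariance of the Cholesky factor, $T_n$ has the same law under every member of $\mathcal N$. Let $t_{n,\alpha}$ be the $(1-\alpha)$-quantile of that law. The *histogram test* rejects when $T_n>t_{n,\alpha}$, and has level $\alpha$ at every sample size.

For fixed $j$, the number of cells per axis is proportional to $\log n$, as in the rule of Sturges (1926). The maximum over $j$ removes the need to know $r$.

### 3.2 Power

Condition on the first part of the sample, and write
$$
p_B=\Pr(U_1\in B),\qquad
\lambda_j=\frac m{\sqrt{k_j}}\sum_{B\in\mathcal B_j}\frac{(p_B-\pi_B)^2}{w_B}.
$$

**Lemma 3.1 (Conditional moments).** *For any sampling distribution,*
$$
\lambda_j/2\le \mathrm E\,T_{n,j}\le\lambda_j,\qquad
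\operatorname{Var}T_{n,j}\le12(1+\lambda_j)^{3/2},
$$
*and*
$$
\sum_{B\in\mathcal B_j}(\sqrt{p_B}-\sqrt{\pi_B})^2\le(2\lambda_j+1)\frac{\sqrt{k_j}}m .
$$

Theorem 2.3 converts the last bound into a statement about the unbinned law.

**Theorem 3.2 (Upper bound).** *There is $C_0=C_0(d,r,\alpha,\beta)$ such that, for every $n\ge2d+2$, the histogram test has power at least $1-\beta$ against every law $P$ on $\mathbb R^d$ satisfying*
$$
H^2(P,\mathcal N)\ge C_0\left\{\frac{(\log n)^{d/2}}n+H^2(P,\mathcal M(r))\right\}.
$$

The second term vanishes on $\mathcal M(r)$. It also covers laws that are close to Gaussian convolutions without being such convolutions themselves.

### 3.3 Optimality

**Theorem 3.3 (Lower bound).** *There is $\kappa=\kappa(d,r,\alpha,\beta)>0$ with the following property. For every sequence of level-$\alpha$ tests, there are $P_n\in\mathcal M(r)$ with*
$$
H^2(P_n,\mathcal N)\sim\kappa\,\frac{(\log n)^{d/2}}n
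$$
*against which the power is less than $1-\beta$ for all large $n$.*

The proof uses random signs, as in Ingster and Suslina (2003), and Hermite perturbations of a normal mixing law, as in the estimation bounds of Kim and Guntuboyina (2022).

For a sequence of tests $\varphi$, let $n_\varphi(P)$ be the smallest sample size from which its power against $P$ remains at least $1-\beta$.

**Corollary 3.4 (The cost of not knowing the alternative).** *For the histogram test,*
$$
n_\varphi(P)\le C\,n^*(P)\{\log en^*(P)\}^{d/2}
\qquad\text{for all }P\in\mathcal M(r)\setminus\mathcal N .
$$
*For every sequence $\varphi$ of level-$\alpha$ tests, there are $P\in\mathcal M(r)$ with $n^*(P)$ arbitrarily large and*
$$
n_\varphi(P)\ge C^{-1}n^*(P)\{\log en^*(P)\}^{d/2}.
$$
*Here $C$ depends only on $d,r,\alpha,\beta$.*

## 4 Classical tests and the hypergeometric family

In this section $d=1$, and each classical test uses its exact level-$\alpha$ critical value.

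### 4.1 The Shapiro–Wilk test

The Shapiro–Wilk statistic $W_n$ is the squared correlation between the ordered sample and a fixed vector of scores. Its connection with transport distances was developed by del Barrio, Cuesta-Albertos, Matrán and Rodríguez-Rodríguez (1999). Corollary 2.4 turns that connection into an efficiency guarantee.

**Theorem 4.1 (Logarithmic efficiency).**

*(i) If $P_n\in\mathcal M(r)$ and $nH^2(P_n,\mathcal N)/(\log n\,\log\log n)\to\infty$, then the power of the Shapiro–Wilk test tends to one.*

*(ii) There are $\epsilon_n\to0$ such that $P_n=(1-\epsilon_n)\mathrm N(0,1)+\epsilon_n\mathrm N(0,9)$ satisfies*
$$
\liminf_{n\to\infty}\frac{n(\log\log n)^2}{\log n}\,H^2(P_n,\mathcal N)>0,
$$
*while the power of the Shapiro–Wilk test tends to $\alpha$.*

The test is thus within a logarithmic factor of every directed test on the class. Its exponent of $\log n$ is $1$, whereas the optimal exponent is $1/2$.

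### 4.2 Distribution-function and moment tests

The other two benchmarks can lose a power of $n$.

**Proposition 4.2 (Polynomial loss).** *Let $P_n=(1-\epsilon_n)\mathrm N(0,1)+\epsilon_n\mathrm N(0,\log n)$, with $\epsilon_n=n^{-1/2}(\log n)^{-3}$. Then $H^2(P_n,\mathcal N)\asymp\epsilon_n$. The powers of the Jarque–Bera test and of the Anderson–Darling test with estimated mean and variance both tend to $\alpha$.*

This is a worst-case statement. Either test can perform well against particular mixtures.

### 4.3 The hypergeometric boundary

With $\varepsilon'$ an independent standard normal variable, $G_c$ is the law of $\varepsilon+\varepsilon'\sqrt{1/\Lambda-1}$. Hence every bounded range of $c$ lies in a single class $\mathcal M(r)$.

**Proposition 4.3 (Detection at the Gaussian boundary).** *As $\theta=c-3/2\downarrow0$,*
$$
H^2(G_c,\mathcal N)\asymp\frac\theta{\log(1/\theta)}.
$$
*Consequently, against $G_{3/2+\theta_n}$ with $\theta_n\downarrow0$:*

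*(i) no level-$\alpha$ test has limiting power above $\alpha$ if $n\theta_n/\log n\to0$;*

*(ii) the histogram test is consistent if $n\theta_n/(\log n)^{3/2}\to\infty$;*

*(iii) the Shapiro–Wilk test is consistent if $n\theta_n/\{(\log n)^2\log\log n\}\to\infty$.*

**Remark 4.4 (Comparison with the directed test).** Lawford (2026) shows that his fixed-scale test has limiting power below one at $\theta_n=t/\sqrt n$ for every fixed $t$. It therefore operates at sample sizes of order $\theta^{-2}$. The two omnibus tests above need only $\theta^{-1}$ times a power of $\log(1/\theta)$. The advantage of Shapiro–Wilk in his simulations thus has an asymptotic counterpart, which becomes unbounded at the boundary.

## 5 Conclusion

Against the class $\mathcal M(r)$ in fixed dimension $d$, complete knowledge of the alternative reduces the required sample size by a factor of order at most $(\log n^*)^{d/2}$. Every omnibus test pays that factor against some alternatives, and a chi-squared statistic on an equal-width grid pays no more.

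The results concern rates. I have not optimised the constants or studied the histogram test by simulation. The lower bound uses location mixtures, so smaller classes may admit a smaller factor. Exact constants, growing dimension, and residuals from dynamic models are not treated here.

## Appendix A: Proofs

Constants $C,\kappa>0$ may change from line to line, and depend only on the parameters allowed in the statement being proved. For finite measures, put
$$
\Delta(P,Q)=\int\frac{(dP-dQ)^2}{dP+dQ},\qquad\text{so that}\qquad H^2\le\Delta\le2H^2 .
$$
I use the standard facts that $H^2$ is jointly convex, decreases under Markov kernels, is subadditive over products of probability measures, and is at most the $L^1$ distance. Also $|\sqrt{P(E)}-\sqrt{Q(E)}|\le H(P,Q)$ for every event $E$.

The following consequence of the smoothness of the normal family is used repeatedly.

**(N)** Let $N=\mathrm N(\mu,\Sigma)$ and $\eta=|\mu|+\|\Sigma-I\|$. If either $\eta$ or $H(N,\gamma)$ is sufficiently small, then $H^2(N,\gamma)\asymp\chi^2(N,\gamma)\asymp\eta^2$. Moreover, $\sqrt{dN/d\gamma}$ is within $C\eta^2$ in $L^2(\gamma)$ of a polynomial of degree at most two.

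**Proof of Proposition 2.1.** A level-$\alpha$ test with power $1-\beta$ forces
$$
1-\alpha-\beta\le H(P^n,N^n)\le\sqrt n\,H(P,N)
$$
for every $N\in\mathcal N$. This gives the lower bound.

For the upper bound, split the sample as in Section 3.1 and reject if $\widehat\Sigma$ is singular. Otherwise set
$$
\widehat N=\mathrm N(\widehat\mu,\widehat\Sigma),\qquad
\psi=\frac{dP-d\widehat N}{dP+d\widehat N},\qquad
\Delta=\Delta(P,\widehat N)\ge H^2(P,\mathcal N).
$$
Reject if the average of $\psi$ over the last $m$ observations exceeds $\int\psi\,d\widehat N+\Delta/2$. Under $P$, this average has conditional mean $\int\psi\,d\widehat N+\Delta$ and variance at most $\Delta/m$.

Under $N\in\mathcal N$, the distance $\eta=H(N,\widehat N)$ is $O_p(n^{-1/2})$ and its law does not depend on $N$. Since $|\psi|\le1$ and $\int\psi^2d\widehat N\le\Delta$, the Cauchy–Schwarz inequality gives
$$
\left|\int\psi\,d(N-\widehat N)\right|\le2\eta\sqrt\Delta+\eta^2,\qquad
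\int\psi^2dN\le2\Delta+2\eta^2 .
$$
If $nH^2(P,\mathcal N)$ is large enough, then $\eta\le\sqrt\Delta/10$ with probability at least $1-\alpha/2$. Chebyshev's inequality then gives both error bounds. ∎

**Proof of Lemma 2.2.**

*Step 1: growth in the complex plane.* The function $p$ is entire. For $z=x+iy$ and real $u$,
$$
|\phi_\tau(z-u)|=\phi_\tau(x-u)\,e^{y^2/2\tau^2}.
$$
Let $|x|\le R$. Since $t\phi_\tau(t)$ decreases for $t\ge\tau$,
$$
\int|x-u|\,\phi_\tau(x-u)\,Q(du)\le Rp(x)+4R\phi_\tau(R)\le CRs(x).
$$
Therefore
$$
|p(z)|+|\phi(z)|\le s(x)e^{y^2/2\tau^2},\qquad
|p'(z)|+|\phi'(z)|\le C(R+|y|)\,s(x)e^{y^2/2\tau^2}. \tag{A.1}
$$
Taking $y=0$ gives
$$
|s'|\le CRs,\qquad|\psi'|\le CR\qquad\text{on }[-R,R]. \tag{A.2}
$$

*Step 2: the region where $p$ is large.* Put $M=\int\psi^2s+e^{-R^2/2}$. By (A.2), $[-R,R]$ can be divided into equal closed blocks, of length comparable to $1/R$, on each of which $\psi$ varies by at most $1/4$ and $s$ by at most a factor $2$.

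Call a block $B$ *heavy* if $\psi\ge1/2$ somewhere on it. Then $\psi\ge1/4$ throughout $B$, so
$$
\int_B(\psi')^2s\le CR^2\int_B\psi^2s,\qquad
\max_B\phi\le\max_Bs\le CR\int_B\psi^2s. \tag{A.3}
$$
The first inequality deals with the heavy blocks.

Let $J$ be the union of the other blocks. On $J$ we have $p\le3\phi$. Each endpoint of a component $[a,b]$ of $J$ either equals $\pm R$ or belongs to a heavy block, and each heavy block contains at most two such endpoints. The second inequality in (A.3) therefore gives
$$
\sum_{[a,b]}\{\phi(a)+\phi(b)\}\le CRM. \tag{A.4}
$$

*Step 3: the remaining region.* Consider the entire function
$$
g(z)=(2\pi)^{1/4}e^{z^2/4}\{p(z)-\phi(z)\}.
$$
On the real line, $\psi=g\sqrt\phi/s$. By (A.2) and $s\le4\phi$, on $J$ we have
$$
g^2\le4\phi,\qquad g^2\le4\psi^2s,\qquad(\psi')^2s\le2(g')^2+CR^2g^2 .
$$
It remains to prove that $\int_J(g')^2\le CR^2M$.

Since $|e^{z^2/4}|=e^{x^2/4}e^{-y^2/4}$, and the last factor absorbs the term $|y|$ in (A.1),
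$$
|g'(x+iy)|\le CR\sqrt{\phi(x)}\,e^{y^2/2\tau^2},\qquad x\in J,\ y\in\mathbb R. \tag{A.5}
$$
Fix a component $[a,b]$ and let $F(\xi)=\int_a^bg'(x)e^{i\xi x}dx$. Integration by parts and Plancherel's theorem give
$$
\int_{|\xi|\le R/\tau}|F|^2\,d\xi\le CR\{\phi(a)+\phi(b)\}+CR^2\int_a^bg^2. \tag{A.6}
$$

For $|\xi|>R/\tau$, replace $[a,b]$ by the other three sides of the rectangle with vertices $a$, $b$, $b+i\tau^2\xi$ and $a+i\tau^2\xi$. On these sides, $y^2/(2\tau^2)-\xi y\le-|\xi y|/2$. Hence (A.5) yields
$$
|F(\xi)|\le CR\left\{\frac{\sqrt{\phi(a)}+\sqrt{\phi(b)}}{|\xi|}+e^{-\tau^2\xi^2/2}\int_a^b\sqrt\phi\right\},
$$
and so
$$
\int_{|\xi|>R/\tau}|F|^2\,d\xi\le CR\{\phi(a)+\phi(b)\}+CR^2e^{-R^2}\left(\int_a^b\sqrt\phi\right)^2. \tag{A.7}
$$
The left sides of (A.6) and (A.7) add to $2\pi\int_a^b(g')^2$. Summing over components, and using (A.4), $\int_Jg^2\le4M$ and $\int_{\mathbb R}\sqrt\phi<\infty$, gives $\int_J(g')^2\le CR^2M$. ∎

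**Proof of Theorem 2.3.**

*Step 1: one dimension.* Fix $\tau\in(0,1]$, and let $P$ have density $Q*\phi_\tau$ for an arbitrary finite positive measure $Q$. Write $H_K=H(PK,\gamma K)$. I claim that, for $h$ small enough in terms of $\tau$,
$$
H^2(P,\gamma)\le20H_K^2+e^{-\kappa/h^2}. \tag{A.8}
$$
If $Q$ has mass $q>4$, then $H^2(P,\gamma)\le q+1\le5(\sqrt q-1)^2\le5H_K^2$.

Otherwise use the notation of Lemma 2.2, and give the pair $(x,x')$ the finite measure $s(x)\,dx\,K(x,dx')$. The density of $(P-\gamma)K$ with respect to $(P+\gamma)K$ is the conditional expectation of $\psi(x)$ given $x'$. Conditional expectation is an orthogonal projection, so
$$
\Delta(P,\gamma)-\Delta(PK,\gamma K)\le\iint\{\psi(x)-\psi(x')\}^2K(x,dx')\,s(x)\,dx. \tag{A.9}
$$

Set $R=\kappa_1/h$. For $|x|\le R-h$, the integrand is at most $h\int_{x-h}^{x+h}(\psi')^2$. By (A.2) and Lemma 2.2, this range contributes at most
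$$
2h^2e^{CRh}\int_{-R}^R(\psi')^2s\le\tfrac12\left\{\Delta(P,\gamma)+e^{-R^2/2}\right\},
$$
provided $\kappa_1$ is a sufficiently small constant and $h\le\kappa_1$.

The range $|x|>R-h$ contributes at most $4(P+\gamma)\{|x|>R-h\}$. Moreover,
$$
P\{|x|>R-h\}\le PK\{|x|>R-2h\}\le2H_K^2+2\gamma\{|x|>R-3h\}.
$$
Substituting in (A.9), and using $\Delta(PK,\gamma K)\le2H_K^2$, gives
$$
\Delta(P,\gamma)\le20H_K^2+e^{-R^2/2}+24\,\gamma\{|x|>R-3h\}.
$$
This proves (A.8).

*Step 2: higher dimensions.* Suppose that $P$ is the law of $Y+\tau\varepsilon$ on $\mathbb R^d$, with $Y$ arbitrary. Let $P_i$ and $\gamma_i$ be the laws obtained from $P$ and $\gamma$ by perturbing the first $i$ coordinates. Since $P\ll\gamma$, we have $P_i\ll\gamma_i$.

Disintegrate $P_{i-1}$ and $\gamma_{i-1}$ with respect to the $\gamma_{i-1}$-law of the coordinates other than $i$. Every slice of $\gamma_{i-1}$ has density $\phi$. Almost every slice of $P_{i-1}$ has density $Q*\phi_\tau$ for a finite measure $Q$, because $\varepsilon_i$ is independent of $Y_i$ and the other coordinates jointly. Integrating (A.8) over the slices gives
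$$
H^2(P_{i-1},\gamma_{i-1})\le20H^2(P_i,\gamma_i)+e^{-\kappa/h^2}.
$$
Iteration proves the required inequality with $C=20^d$.

*Step 3: the class $\mathcal M(r)$.* Represent $P$ as in (1), and take $\tau=1/\{8(r+1)\}$. If $AA^\top\succeq\tau^2I$, then $P$ has the convolution factor $\mathrm N(0,\tau^2I)$ and Step 2 applies.

Otherwise $|A^\top u|<\tau$ for some unit vector $u$. Then $P$ assigns the slab $\{|u^\top(x-b)|\le1/8\}$ mass at least $\tfrac12\{2\Phi(1)-1\}>1/3$. Enlarge its half-width by $h\sqrt d$. If $h\sqrt d\le1/16$, the enlarged slab has $PK$-mass at least $1/3$ and $\gamma K$-mass at most $\phi(0)/2<1/5$. Thus $H^2(PK,\gamma K)>1/100$. Since $H^2(P,\gamma)\le2$, the inequality holds with $C=200$. ∎

**Proof of Corollary 2.4.** Assume $D>0$. Let $K$ add to each coordinate independent noise with density $h^{-1}\cos^2(\pi t/2h)$ on $[-h,h]$, where $h\le1$. The derivative of the square root of this density has squared $L^2$ norm $\pi^2/(4h^2)$. Hence
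$$
H^2\{K(x,\cdot),K(z,\cdot)\}\le3h^{-2}\min\{|x-z|^2,1\}.
$$
Joint convexity gives $H^2(PK,\gamma K)\le3D/h^2$. Apply Theorem 2.3 with $h^{-2}$ a sufficiently large multiple of $\log(e/D)$. ∎

**Proof of Lemma 3.1.** Drop the index $j$, and put
$$
\delta_B=p_B-\pi_B,\qquad\chi=\sum_B\delta_B^2/w_B,\qquad\omega=1/(m\sqrt k).
$$
The statistic equals
$$
\frac1{m\sqrt k}\sum_{i\ne i'}\sum_B\frac{\{\mathbf 1_B(U_i)-\pi_B\}\{\mathbf 1_B(U_{i'})-\pi_B\}}{w_B},
$$
so its mean is $(m-1)\lambda/m$. In its Hoeffding decomposition, the linear and quadratic parts have variances at most
$$
\frac{4m}k\sum_B\frac{p_B\delta_B^2}{w_B^2}\qquad\text{and}\qquad\frac2k\sum_B\frac{p_B^2}{w_B^2}.
$$
Now $\sum_B\delta_B^2/w_B^2\le\chi/\omega=k\lambda$, and $p_B/w_B\le1+|\delta_B|/w_B\le1+\sqrt{k\lambda}$. The two variances are therefore at most $4\lambda(1+\sqrt\lambda)$ and $4(1+\lambda)$, which gives the variance bound.

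If $\pi_B\ge\omega$, then $(\sqrt{p_B}-\sqrt{\pi_B})^2\le2\delta_B^2/w_B$. Otherwise
$$
(\sqrt{p_B}-\sqrt{\pi_B})^2\le|\delta_B|\le\delta_B^2/w_B+w_B/4\le\delta_B^2/w_B+\omega .
$$
Summing over cells gives the last claim. ∎

**Proof of Theorem 3.2.** Since $H^2\le2$, any bounded range of $n$ is covered by enlarging $C_0$. Assume that $n$ is large. Let $P_U$ be the conditional law of $U_1$.

*Critical value.* Under the null, (N) and data processing give
$$
\max_j\lambda_j\le\bar\lambda:=m\chi^2(P_U,\gamma)=O_p(1).
$$
Lemma 3.1 and Markov's inequality give, conditionally and for $t>0$,
$$
\Pr(T_n>t)\le13(1+\bar\lambda)^2\,t^{-2}\sum_{j\ge1}j^{-2}.
$$
Hence $t_{n,\alpha}$ is bounded above.

*Power.* Fix an integer $j$ with $\kappa j^2\ge1$, where $\kappa$ is the constant in Theorem 2.3. For large $n$, we have $j\le L$, $h_j\le h_0$ and $e^{-\kappa/h_j^2}\le1/n$. Extend the $j$th grid to all of $\mathbb R^d$, and let $K$ send each point to the centre of its cube.

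For any $P'\in\mathcal M(r)$, Theorem 2.3, the triangle inequality and data processing give
$$
\begin{aligned}
H(P_U,\gamma)&\le H(P_U,P')+C\{H(P'K,\gamma K)+n^{-1/2}\}\\
&\le C\{H(P_U,P')+H(P_UK,\gamma K)+n^{-1/2}\}.
\end{aligned}
$$
The cubes inside $B_0$ contribute to $H^2(P_UK,\gamma K)$ at most
$$
p_{B_0}+\pi_{B_0}\le2(\sqrt{p_{B_0}}-\sqrt{\pi_{B_0}})^2+3\pi_{B_0},
$$
and $\pi_{B_0}\le2d/n^2$. Take the infimum over $P'$, and use Lemma 3.1 and affine invariance. For every realisation of the first part of the sample with $\widehat\Sigma$ nonsingular,
$$
H^2(P,\mathcal N)\le C_1\left\{H^2(P,\mathcal M(r))+(1+\lambda_j)\frac{(\log n)^{d/2}}n\right\}.
$$
If $C_0\ge C_1$, the hypothesis of the theorem forces $1+\lambda_j\ge C_0/C_1$.

By Lemma 3.1 and Chebyshev's inequality, $T_n\ge\lambda_j/(4j)$ with conditional probability at least $1-192(1+\lambda_j)^{3/2}/\lambda_j^2$. Taking $C_0$ large completes the proof. ∎

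**Proof of Theorem 3.3.** All norms are taken under $\gamma$ or its products. Let $e_\nu$, $\nu\in\mathbb N_0^d$, be the orthonormal Hermite polynomials. I use two standard facts (Janson, 1997, Chapters 4 and 5).

First, if $V$ has $\gamma$-density $v$ and $\varepsilon\sim\gamma$ is independent of $V$, then $\rho V+\sqrt{1-\rho^2}\,\varepsilon$ has $\gamma$-density $M_\rho v$. Here $M_\rho$ is an $L^1$ contraction with $M_\rho e_\nu=\rho^{|\nu|}e_\nu$. Second, every polynomial $u$ of degree at most $q$ satisfies $\|u\|_4\le3^{q/2}\|u\|_2$.

*Construction.* Fix $\rho\in(0,1)$ so small that $\gamma\{\rho|x|/\sqrt{1-\rho^2}\le r\}\ge3/4$. Let $q$ be the largest integer with $(\sqrt3/\rho)^q\le n^{1/20}$. The number $k$ of indices with $3\le|\nu|\le q$ is asymptotic to a positive multiple of $(\log n)^d$.

For a constant $a>0$ and signs $\sigma_\nu=\pm1$, set
$$
\epsilon^2=\frac a{n\sqrt k},\qquad
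g_\sigma=\epsilon\sum_{3\le|\nu|\le q}\sigma_\nu e_\nu,\qquad
u_\sigma=\epsilon\sum_{3\le|\nu|\le q}\sigma_\nu\rho^{-|\nu|}e_\nu .
$$
Write $\delta^2=\|g_\sigma\|_2^2=a\sqrt k/n$. For large $n$, both $\|g_\sigma\|_4$ and $\|u_\sigma\|_4$ are at most $n^{1/20}\delta\le n^{-2/5}$.

Let $V$ have $\gamma$-density proportional to $(1+u_\sigma)_+$. Since $(1+u_\sigma)_-\le u_\sigma^4$, this density is within $2n^{-8/5}$ of $1+u_\sigma$ in $L^1$. Let $P_\sigma$ be the law of $\rho V+\sqrt{1-\rho^2}\,\varepsilon$, with $\gamma$-density $f_\sigma$. Then
$$
\|f_\sigma-1-g_\sigma\|_1\le2n^{-8/5}. \tag{A.10}
$$
The law of $V$ tends to $\gamma$ in total variation, uniformly in $\sigma$. Hence $P_\sigma\in\mathcal M(r)$ for large $n$.

*Distance from the null.* For real $t$, $|\sqrt{(1+t)_+}-1-t/2|\le t^2$. Together with (A.10), this gives
$$
\|\sqrt{f_\sigma}-1-g_\sigma/2\|_2=O(n^{-4/5})=o(\delta).
$$
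Thus $H(P_\sigma,\gamma)\sim\delta/2$. If $N\in\mathcal N$ satisfies $H(P_\sigma,N)\le\delta$, then $H(N,\gamma)\le2\delta$. By (N), $\sqrt{dN/d\gamma}$ is within $O(\delta^2)$ of a polynomial of degree at most two. Since $g_\sigma$ is orthogonal to those polynomials, $H(P_\sigma,N)\ge\delta/2-o(\delta)$. Therefore $H^2(P_\sigma,\mathcal N)\sim\delta^2/4$, uniformly in $\sigma$.

*Indistinguishability.* By (A.10) and telescoping, replacing $\prod_{i\le n}f_\sigma(x_i)$ with $\prod_{i\le n}\{1+g_\sigma(x_i)\}$ incurs an $L^1$ error $O(n^{-3/5})$. Let $\bar L$ be the average of the latter product over $\sigma$. It has mean one. For independent uniform sign vectors $\sigma,\sigma'$,
$$
\|\bar L\|_2^2=\mathrm E(1+\epsilon^2\sigma^\top\sigma')^n\le\{\cosh(n\epsilon^2)\}^k\le e^{a^2/2},
$$
where we used $|\epsilon^2\sigma^\top\sigma'|\le\delta^2<1$.

The average power of any level-$\alpha$ test over the laws $P_\sigma$ is therefore at most $\alpha+(e^{a^2/2}-1)^{1/2}+o(1)$. For small $a$ and large $n$, this is below $1-\beta$. Take $P_n$ to be a law $P_\sigma$ of least power. ∎

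**Proof of Corollary 3.4.** The inequality $n/(\log n)^{d/2}\ge Cx$ holds for all $n\ge C'x(\log ex)^{d/2}$ and $x\ge1$, with a suitable $C'$. The first claim follows from Proposition 2.1 and Theorem 3.2. The laws in Theorem 3.3 satisfy $n_\varphi(P_n)>n$ and $n^*(P_n)\asymp n/(\log n)^{d/2}$, which gives the second. ∎

The remaining proofs concern $d=1$ and share a lower bound.

**Lemma A.1 (Excess tail mass).** *Let $t_n\ge1$ and $E_n=\{|x|>t_n\}$. If $t_n^2H(P_n,\gamma)\to0$ and $P_n(E_n)\ge2\gamma(E_n)$, then $H^2(P_n,\mathcal N)\ge P_n(E_n)/20$ for large $n$.*

*Proof.* It suffices to consider normal laws $N$ with $H(P_n,N)\le H(P_n,\gamma)$. By (N), their parameters are within $o(t_n^{-2})$ of $(0,1)$. Hence $N(E_n)\sim\gamma(E_n)$ uniformly, and
$$
H^2(P_n,N)\ge\{1-2^{-1/2}-o(1)\}^2P_n(E_n).\qquad∎
$$

**Proof of Theorem 4.1.** Write $\ell_n=\log\log n$. By Leslie, Stephens and Fotopoulos (1986), there are constants $a_n=O(\ell_n)$ such that, under normality, $n(1-W_n)-a_n$ converges in distribution to a continuous law. The test rejects for large $n(1-W_n)$, so its critical value is $a_n+O(1)$.

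Let $F$ be the distribution function of $P_n$, and couple $X_i=F^{-1}(\Phi(Z_i))$ with $Z_i$ standard normal. The two samples have the same ordering. Let $S_X$ and $S_Z$ be their values of $n(1-W_n)$, and put
$$
V_n=\min_{f\text{ affine}}\sum_{i\le n}\{Z_i-f(X_i)\}^2,\qquad
\widehat\sigma_Z^2=\frac1n\sum_{i\le n}(Z_i-\bar Z)^2 .
$$
One minus a squared correlation is the squared sine of the angle between two centred vectors. That sine is a metric on lines, so
$$
\left|\sqrt{S_X}-\sqrt{S_Z}\right|\le\sqrt{V_n}/\widehat\sigma_Z\le\sqrt{S_X}+\sqrt{S_Z}. \tag{A.11}
$$

*Part (i).* Let $D_n=\inf_f\mathrm E\min\{(Z_1-f(X_1))^2,1\}$, over affine $f$. By continuity, nonconstant $f$ give the same infimum. Corollary 2.4 and affine invariance give
$$
H^2(P_n,\mathcal N)\le CD_n\log(e/D_n).
$$
The hypothesis therefore implies $nD_n/\ell_n\to\infty$. By (A.11), it suffices to show that $\Pr(V_n\le v)\to0$ for $v=A\ell_n$ and every fixed $A>0$.

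Let $f$ be the least-squares line for the full sample, and $f_1$ the least-squares line for the first $n-m$ observations. On $\{V_n\le v\}$, the sum of $(f_1-f)^2(X_i)$ over the first part is at most $4v$.

Since $v=o(n)$, on the same event the averaged Gram matrix of $(1,f(X_i))$ is $I+o_p(1)$ on each part of the sample. Thus, outside an event of probability $o(1)$, $f$ is nonconstant and $f_1-f$ is a linear combination of $1$ and $f$ whose sum of squares over the second part is at most $9v$. It follows that
$$
\sum_{i>n-m}\min\{(Z_i-f_1(X_i))^2,1\}\le16v .
$$
Conditionally on the first part, the left side has mean at least $mD_n$ and variance at most its mean. Since $mD_n/v\to\infty$, Chebyshev's inequality shows that this event has probability tending to zero.

*Part (ii).* Choose $t=t_n$ with $\phi(t)/t=\log n/(n\ell_n^2)$, so that $t^2\sim2\log n$. Let $\epsilon_n=3e^{-4t^2/9}$. Then
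$$
v(x):=\frac{\epsilon_n\phi_3(x)}{\phi(x)}=e^{4(x^2-t^2)/9}.
$$
Mills' ratio gives $P_n\{|x|>t\}\sim10\,\gamma\{|x|>t\}$. Since $H^2(P_n,\gamma)\le2\epsilon_n$, Lemma A.1 gives $H^2(P_n,\mathcal N)\ge\kappa\phi(t)/t$.

For $x\ge0$, let $z(x)=\Phi^{-1}(F(x))\in[0,x]$. Mills' ratio also gives
$$
\frac{1-\Phi(z(x))}{1-\Phi(x)}\le1+Cv(x).
$$
The normal hazard rate is at least $\kappa(1+u)$ for $u\ge0$. Integrating it over $[z(x),x]$ yields
$$
x-z(x)\le\frac{C\log\{1+Cv(x)\}}{1+x}.
$$
The density of $P_n$ is at most $(1+v)\phi$. By symmetry,
$$
\mathrm E(X_1-Z_1)^2\le C\int_0^t\frac{v^2\phi}{(1+x)^2}\,dx+\frac C{t^2}\int_t^\infty(1+\log v)^2\,v\phi\,dx\le\frac{C\phi(t)}{t^3}.
$$
The last step uses $v^2\phi=\phi(t)e^{7(x^2-t^2)/18}$ and $v\phi=\phi(t)e^{-(x^2-t^2)/18}$.

Thus $V_n=O_p(\ell_n^{-2})$. Since $S_Z=O_p(\ell_n)$, (A.11) gives $S_X-S_Z=o_p(1)$, and the power tends to $\alpha$. ∎

**Proof of Proposition 4.2.** We have $H^2(P_n,\gamma)\le2\epsilon_n$. Lemma A.1 with $t_n=2\sqrt{\log n}$ gives the matching lower bound.

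Generate the sample from standard normal $Z_i$ by multiplying each, independently with probability $\epsilon_n$, by $\sqrt{\log n}$. If $I$ is the set of altered indices, then
$$
\sum_{i\in I}(1+X_i^4)=O_p\{n\epsilon_n(\log n)^2\}=o_p(\sqrt n). \tag{A.12}
$$
The first four sample moments therefore change by $o_p(n^{-1/2})$, and the Jarque–Bera statistic changes by $o_p(1)$.

Let $w=\phi/\{\Phi(1-\Phi)\}$. This function is positive and continuous, with $w(x)\sim|x|$. Hence $\widehat\sigma^{-1}w((x-\bar X)/\widehat\sigma)/w(x)\to1$ uniformly in $x$, in probability. For either sample, the square root of the Anderson–Darling statistic is thus $1+o_p(1)$ times
$$
\sqrt n\,\left\|\widehat F_n-\Phi\{(\cdot-\bar X)/\widehat\sigma\}\right\|_{L^2(w\,dx)} .
$$
Altering observation $i$ changes $\widehat F_n$ by at most $C(1+|X_i|)/n$ in this norm. The fitted normal distribution function is locally Lipschitz in its parameters in the same norm. By (A.12), the statistic changes by $o_p(1)$.

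Both statistics have continuous null limits (Jarque and Bera, 1987; Stephens, 1976), so both powers tend to $\alpha$. ∎

**Proof of Proposition 4.3.** The density $g_c$ of $G_c$ satisfies
$$
g_c(x)-\phi(x)=\theta\int_0^1\frac{\sqrt u\,\phi(\sqrt u\,x)-\phi(x)}{1-u}\,(1-u)^\theta\,du .
$$
For $u\ge1/2$, the mean value theorem bounds the ratio in absolute value by $C(1+x^2)e^{-x^2/4}$. The integral over $u\le1/2$ is $O\{(1+|x|)^{-3}\}$. Hence $|g_c-\phi|\le C\theta(1+|x|)^{-3}$.

With $t^2=\log(1/\theta)$, it follows that
$$
H^2(G_c,\gamma)\le\int_{|x|\le t}\frac{(g_c-\phi)^2}\phi+\int_{|x|>t}|g_c-\phi|\le C\theta^{3/2}+\frac{C\theta}{t^2}.
$$
For $\theta\le1$, $\Pr(\Lambda\le u)=1-(1-u)^\theta\ge\theta u$. Therefore
$$
G_c\{|x|>2t\}\ge\Pr(|\varepsilon|>2)\,\theta/t^2,\qquad\gamma\{|x|>2t\}\le\theta^2 .
$$
Lemma A.1 gives the matching lower bound on $H^2(G_c,\mathcal N)$.

In case (i), $nH^2(G_c,\gamma)\to0$, so the total variation distance between the sample laws tends to zero. In cases (ii) and (iii), $\log(1/\theta_n)\le\log n$ eventually, and the claims follow from Theorems 3.2 and 4.1(i). ∎

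## Appendix B: Logical dependencies among the main results

| Result | Direct inputs |
|---|---|
| Theorem 2.3 | Lemma 2.2 |
| Corollary 2.4 | Theorem 2.3 |
| Theorem 3.2 | Theorem 2.3, Lemma 3.1 |
| Theorem 3.3 | Mehler's formula, Gaussian hypercontractivity |
| Corollary 3.4 | Proposition 2.1, Theorems 3.2 and 3.3 |
| Theorem 4.1 | Corollary 2.4, Lemma A.1, null limit of $W_n$ |
| Proposition 4.2 | Lemma A.1, classical null limits |
| Proposition 4.3 | Lemma A.1, Theorems 3.2 and 4.1 |
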